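# Surrogate Risk Bounds for the Partial AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial AUC measures the quality of a ranking within a window of false positive rates. It is usually optimized through a pairwise surrogate restricted to the highest-scoring negatives, and the statistical consistency of these surrogates has been an open problem. We show that, under a mild regularity assumption, a pairwise loss is consistent if and only if it is constant on the negative half-line. Every other loss, including the hinge, logistic and sigmoid losses, fails on every distribution whose likelihood ratio has no atoms. We then determine the cost of convexity. For a window $[0,\beta]$ with $\beta\le 1/2$, smooth convex losses guarantee twice the optimal risk, with a square-root surrogate risk bound. No convex surrogate that ignores the negatives outside the window guarantees a smaller factor. We also find the optimal factor for all other windows and the exact limiting excess risk for each pair of mutually absolutely continuous class distributions.

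## 1 Introduction

In medical screening, biometrics and retrieval, a classifier is useful only at small false positive rates. Such systems are evaluated by the *partial AUC*, the area under the ROC curve between two false positive rates $\alpha<\beta$ (Dodd & Pepe, 2003). This quantity is discontinuous in the scores, so training algorithms optimize a surrogate. The standard surrogate applies a loss $\phi$ to the score difference between each positive and each negative whose rank falls in the window. It underlies the support vector methods of Narasimhan & Agarwal (2017) and later methods for deep networks (Zhu et al., 2022; Yao et al., 2022).

A surrogate is *consistent* if driving it to its infimum also drives the true risk to its infimum. For the full AUC, the logistic, exponential, squared hinge and sigmoid losses are all consistent (Gao & Zhou, 2015; Charoenphakdee et al., 2019). For the partial AUC, the set of negatives that enter the loss changes with the score function, so those analyses do not apply. Narasimhan & Agarwal (2017) left the consistency of their surrogates open. This paper settles the question.

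**Our Contributions:**

- We characterize the consistent pairwise losses for every window with $\beta<1$ (Theorem 1). None of the losses named above is consistent, even for two Gaussians.
- We prove a multiplicative surrogate risk bound for smooth convex losses (Theorem 2). Its factor is optimal among all convex surrogates that use the same fraction of the negatives (Theorem 3).
- We compute the limiting excess risk on a given distribution from a tangent line to its optimal ROC curve (Theorem 4).
- We show that the KL-smoothed surrogate of Zhu et al. (2022) is consistent for the logistic loss at every temperature (Theorem 5).

Section 8 compares these results with earlier work.

## 2 Background and Preliminaries

### 2.1 The Partial AUC

Let $P$ and $Q$ be the distributions of the positive and negative examples on $\mathbb R^d$. Throughout, $Q$ has no atoms. A *score* is a bounded Borel function $f$. The *rank* of a point $x$ among the negatives is
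$$U_f=Q(f>f(x))+\xi\, Q(f=f(x)),$$
where $\xi$ is an independent uniform variable on $[0,1]$ that breaks ties. All measures are extended to the pair $(x,\xi)$ by taking a product with Lebesgue measure. Under $Q$, the rank is uniform on $[0,1]$. A point of strictly smaller rank has a score at least as large.

The miss rate at false positive rate $u$ is $F_f(u)=P(U_f>u)$, so $1-F_f$ is the ROC curve. Fix $0\le\alpha<\beta\le1$. Let $w$ be the uniform distribution on $[\alpha,\beta]$, with distribution function $W$. One minus the normalized partial AUC is the risk
$$R(f)=\int F_f\,dw=\int W(U_f)\,dP .$$

Let $\ell$ be the density with respect to $Q$ of the absolutely continuous part of $P$. Since $Q$ has no atoms, there is a function $V$, uniform on $[0,1]$ under $Q$, such that $\ell$ is a.e. a non-increasing function of $V$ (Ryff, 1970). Set $V=0$ on a $Q$-null set carrying the singular part of $P$, and define $F(u)=P(V>u)$. The Neyman–Pearson lemma states that
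$$Q(T)\le u\quad\Longrightarrow\quad P(T^c)\ge F(u).\tag{1}$$
Thus $F_f\geq F$, and the optimal risk $R_*=\int F\,dw$ is attained by $-V$. The function $F$ is continuous, convex and non-increasing, with $F(1)=0$. It is strictly convex exactly when $\ell$ has no atoms under $Q$.

Some authors count ties as errors. That convention can only increase $R(f)$ and does not change $R_*$, so our negative results hold for it as well.

### 2.2 Surrogate Risks

For $u\in(0,1)$ let $q_f(u)=\inf\{t:Q(f>t)\le u\}$, and put $q_f(0)=\sup f$ and $q_f(1)=\inf f$. For $u\in(0,1)$,
$$\{f>q_f(u)\}\subset\{U_f\le u\}\subset\{f\ge q_f(u)\}.\tag{2}$$
The *pairwise surrogate risk* is
$$S_\phi(f)=\iint\phi\big(f(x)-q_f(u)\big)\,dP(x)\,dw(u).\tag{3}$$
All losses in this paper satisfy the following assumption.

**Assumption 1.** The loss $\phi$ is non-increasing, is Lipschitz on every half-line $[t,\infty)$, and satisfies $\phi(0)>0=\lim_{t\to\infty}\phi(t)$. Every $t$ with $0<\phi(t)<\sup\phi$ has a neighborhood on which $\phi'$ is a.e. bounded above by a negative constant.

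The last condition excludes flat spots at intermediate heights. Every convex loss with $\phi(0)>0=\lim_{t\to\infty}\phi(t)$ satisfies Assumption 1. So do the sigmoid, probit and ramp losses, and the $\rho$-margin loss $\min(1,(1-t/\rho)_+)$.

**Definition 1.** A surrogate is *consistent for $(P,Q)$* if each of its minimizing sequences satisfies $R(f_n)\to R_*$. It is *consistent* if this holds for all $(P,Q)$.

A subscript $*$ denotes the infimum of a surrogate over all scores. Boundedness of scores is only a convenience. If $f$ is unbounded and $S_\phi(f)<\infty$, the scores $n\tanh(f/n)$ have the same ranks as $f$, and their surrogate risks converge to $S_\phi(f)$ by dominated convergence.

Sorting the examples correctly never increases the surrogate risk. Let $\mu$ be the law of $V$ under $P$. For non-increasing $g:[0,1]\to\mathbb R$, define
$$J(g)=S_\phi(g\circ V)=\iint\phi\big(g(v)-g(u)\big)\,d\mu(v)\,dw(u).$$

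**Lemma 1.** Every score satisfies $S_\phi(f)\ge J(q_f)$. Hence $S_{\phi,*}=\inf_g J(g)$.

*Proof.* Fix $t<\sup f$ and let $u=Q(f>t)$. The measure $\mu$ has no atoms in $(0,1]$, so $P(q_f(V)\le t)=F(u)$. By (1), this is at most $P(f\le t)$. Thus $q_f(V)$ stochastically dominates $f$ under $P$. The claim follows because $\phi$ is non-increasing. ∎

### 2.3 Convex Surrogates

For $\gamma\in(0,1]$, write $S^\gamma_\phi$ for the surrogate (3) with the window $[0,\gamma]$. We allow this training window to be wider than the evaluation window. The surrogate $S^\gamma_\phi$ is a worst case over reweightings of the negatives:
$$S^\gamma_\phi(f)=\max_{\nu\in\mathcal N}H(f,\nu),\qquad H(f,\nu)=\frac1\gamma\iint\phi\big(f(x)-f(x')\big)\,dP(x)\,d\nu(x'),\tag{4}$$
where $\mathcal N=\{\nu:0\le\nu\le Q,\ \nu(\mathbb R^d)=\gamma\}$. Indeed, the integral over $x$ is non-decreasing in $f(x')$. The maximum is therefore attained by any $\nu\in\mathcal N$ that, for some $t$, equals $Q$ on $\{f>t\}$ and vanishes on $\{f<t\}$. Such a measure exists for $t=q_f(\gamma)$. By (4), $S_\phi^\gamma$ is convex whenever $\phi$ is.

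Our lower bound applies to a much larger class.

**Definition 2.** A *convex top-$\gamma$ surrogate* is a real-valued functional of the score that is convex, is continuous in the supremum norm, and depends only on the law of $f$ under $P$ and the restriction of $q_f$ to $(0,\gamma)$.

Besides $S_\phi^\gamma$, an example with $\gamma=\beta$ is the tight structural SVM surrogate of Narasimhan & Agarwal (2017). Up to a rescaling of $f$, its population form is
$$S_{\rm svm}(f)=\int\max_{0\le r\le\beta}\Big[W(r)+\int_0^r\big(q_f(u)-f(x)\big)\,du\Big]\,dP(x).\tag{5}$$
When $\alpha=0$, it reduces to (3) with the hinge loss.

## 3 Main Results

Our first result determines the consistent losses.

**Theorem 1.** Let $0\le\alpha<\beta<1$. Then $S_\phi$ is consistent if and only if $\phi(0)=\sup\phi$. More precisely:

1. If $\phi(0)=\sup\phi$, then every distribution and every score satisfy
$$R(f)-R_*\le\frac{S_\phi(f)-S_{\phi,*}}{\phi(0)}.$$
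2. If $\phi(0)<\sup\phi$ and $F$ is strictly convex, then there are $r>0$ and a minimizing sequence with $R(f_n)\ge R_*+r$ for all $n$. Every exact minimizer also satisfies $R(f)\ge R_*+r$.

The failure has a simple cause. Negatives below the window do not enter the loss, so the surrogate lifts all the positives among them to the bottom edge of the window. Those positives then pull the lowest negatives in the window down to the same score. The result is a tie that covers part of the window.

Theorem 1 excludes every convex loss, but convex losses still give a multiplicative guarantee. For $\beta\le\gamma\le1$, define
$$\kappa=\frac{\int_\alpha^\beta\min(u,1-\gamma)\,du}{\int_\alpha^\beta(\gamma-u)\,du}.$$
In the usual case $\alpha=0$ and $\gamma=\beta\le1/2$, we have $\kappa=1$.

**Theorem 2.** Let $\phi$ be convex with a $K$-Lipschitz derivative, and let $0\le\alpha<\beta\le\gamma\le1$. Then every distribution and every score satisfy
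$$R(f)\le(1+\kappa)R_*+\frac{39\,\gamma}{\beta-\alpha}\cdot\frac{\sqrt{K\big(S^\gamma_\phi(f)-S^\gamma_{\phi,*}\big)}}{|\phi'(0)|}.$$

The theorem covers the logistic and squared hinge losses. In the usual case the leading term is $2R_*$, and the other constant does not depend on $\beta$. When $\gamma=1$ we have $\kappa=0$. In particular, every such loss has a square-root surrogate risk bound for the full AUC.

Changing the form of the surrogate cannot improve the factor.

**Theorem 3.** Let $0\le\alpha<\beta\le\gamma<1$, let $Q$ be uniform on $[0,1)$, and let $P$ be uniform on $[0,\gamma)$. Then $R_*>0$, and every convex top-$\gamma$ surrogate has a minimizing sequence with $R(f_n)=(1+\kappa)R_*$ for all $n$.

Thus $1+\kappa$ is exactly the best factor available to convex top-$\gamma$ surrogates. The hinge loss is not smooth, and we treat it separately.

**Proposition 1.** If $\alpha=0$ and $\phi(t)=(1-t)_+$, then $R(f)\le eR_*+S_\phi(f)-S_{\phi,*}$.

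We next describe what happens on a given distribution. Suppose that $P$ and $Q$ are mutually absolutely continuous and that $\gamma<1$. There is a unique $c>0$ with $\int\min(1,\ell/c)\,dQ=\gamma$. Put $b=Q(\ell>c)$. Then
$$b+F(b)/c=\gamma.\tag{6}$$
In particular $b<\gamma$. Geometrically, $b$ is the first point at which the tangent line through $(\gamma,1)$ touches the optimal ROC curve.

**Theorem 4.** Let $P$ and $Q$ be mutually absolutely continuous, let $\beta\le\gamma<1$, and let $\phi$ be convex. Define
$$E=\int_{u>b}\big[F(b)-F(1+b-u)-F(u)\big]\,dw(u).$$

1. Some minimizing sequence of $S^\gamma_\phi$ has $R(f_n)=R_*+E$ for all $n$.
2. If $\phi$ is consistent for the full AUC, then every minimizing sequence of $S^\gamma_\phi$ satisfies $\limsup_n R(f_n)\le R_*+E$.

Item 2 applies to every loss in Theorem 2. All these losses therefore have the same worst limiting risk, and no convex loss has a smaller one. By convexity, the integrand defining $E$ is positive on $(b,1)$ unless $F$ is affine on $[b,1]$. Hence these losses are consistent for $(P,Q)$ if and only if $b\ge\beta$ or $\ell$ is a.e. constant on $\{\ell\le c\}$.

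By Theorem 3, a consistent convex surrogate cannot ignore any fixed fraction of the lowest negatives. It can still give them very little weight. Zhu et al. (2022) proposed the smooth objective
$$S^{\rm KL}_\lambda(f)=\int\lambda\log\Big(\int e^{\phi(f(x)-f(x'))/\lambda}\,dQ(x')\Big)dP(x),\qquad\lambda>0.$$

**Theorem 5.** Let $\phi$ be convex and $G$-Lipschitz, with a $K$-Lipschitz derivative. Put
$$\zeta=\frac{\sqrt{8(K+G^2/\lambda)\big(S^{\rm KL}_\lambda(f)-S^{\rm KL}_{\lambda,*}\big)}}{|\phi'(0)|}.$$
Then $F_f(u)-F(u)\le\zeta/u$ for all $u\in(0,1)$. Consequently $S_\lambda^{\rm KL}$ is consistent, and
$$R(f)-R_*\le\frac{\zeta\,\big(1+\log_+(\beta/\zeta)\big)}{\beta-\alpha}.$$

### Examples

**Example 1 (Bounded likelihood ratio).** Suppose that $\beta P\le Q$ and $\phi$ is convex. Taking $\gamma=\beta$ and $\nu=\beta P$ in (4), Jensen's inequality gives $S^\beta_\phi(f)\ge\phi(0)$. Taking $r=\beta$ in (5) gives $S_{\rm svm}(f)\ge1$. Constant scores attain both bounds. Thus, for $\beta=0.05$, a constant score minimizes both surrogates whenever the likelihood ratio is at most $20$.

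**Example 2 (Gaussians).** Let $P=N(1,1)$, $Q=N(0,1)$, $\alpha=0$ and $\gamma=\beta=0.1$. Equation (6) gives $c\approx9.9$ and $b\approx0.0026$. The logistic surrogate is minimized by $\log\max(\ell,c)$, which is tied across 97% of the window. Its partial AUC is about $0.08$. The optimum is about $0.24$, and random guessing gives $0.05$. The surrogate becomes consistent for this distribution once $\gamma$ exceeds about $0.38$.

## 4 Proof of Theorem 1

The main step is to show that a fixed fraction of the window collapses to one score. For $g\ge0$ and $s\geq 0$, write $g_s=(g-s)_+$.

**Lemma 2.** Assume $\phi(0)<\sup\phi$ and $m:=F(\beta)>0$. There is $\delta\in(0,1)$, depending only on $\phi,F,\alpha,\beta$, with the following property. If $g$ is non-increasing, vanishes on $[\beta,1]$, and satisfies $J(g_s)\ge J(g)$ for all $s\ge0$, then $w(g=0)\ge\delta$.

*Proof.* Let $L$ be a Lipschitz constant of $\phi$ on $[0,\infty)$. By Assumption 1, there are $k,\Delta>0$ such that
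$$\phi(-t)-\phi(-t')\ge k(t-t')\qquad\text{for }0\le t'\le t\le2\Delta.$$
Write $N(s)=w(g\le s)$ and $N(s-)=w(g<s)$. We must bound $N(0)$ from below.

Consider how the loss of a pair $(v,u)$ changes when $g$ is replaced by $g_s$.

- If $v>\beta$, it decreases by $\phi(-g(u))-\phi(-g_s(u))\ge0$.
- If $v\le\beta$ and $g(u)\ge s$, it does not increase, because $g_s(v)\ge g(v)-s$.
- If $v\le\beta$ and $g(u)<s$, it increases by at most $\phi(g_s(v))-\phi(g(v))$, because $g_s(u)=0\le g(u)$.

Since $J(g_s)\ge J(g)$, it follows that
$$m\int\big[\phi(-g)-\phi(-g_s)\big]dw\le N(s-)D(s),\qquad D(s)=\int_{[0,\beta]}\big[\phi(g_s)-\phi(g)\big]d\mu.\tag{7}$$
Note that $D(s)\le\min(Ls,\phi(0))$.

**Small shifts.** Where $s\le g\le2\Delta$, the integrand on the left of (7) is at least $ks$. Dividing by $s$ and letting $s\downarrow0$ gives
$$N(2\Delta)\le C_1N(0),\qquad C_1=1+L/(mk).\tag{8}$$

**Large shifts.** Let $s\ge2\Delta$ and put $\theta=mk\Delta$. Where $2\Delta<g\le s+\Delta$, the same integrand is at least $\phi(-2\Delta)-\phi(-\Delta)\ge k\Delta$. Therefore
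$$\theta\big(N(s+\Delta)-N(2\Delta)\big)\le N(s-)D(s).\tag{9}$$
In particular,
$$N(s+\Delta)\le C_2N(s)\quad\text{for } s\geq 2\Delta,\qquad C_2=1+\phi(0)/\theta.\tag{10}$$
Since $g$ is bounded, (10) implies $N(2\Delta)>0$.

**Combining the estimates.** If $N(2\Delta)\ge1/2$, then (8) proves the lemma. Otherwise, let $s>2\Delta$ be the smallest number with $N(s)\ge2N(2\Delta)$. Then $N(s-)\le2N(2\Delta)$, and (9) yields
$$D(s)\ge\theta/2\qquad\text{and}\qquad N(s+\Delta)\le2C_2N(2\Delta).$$
Choose an integer $j\ge1$ with $\phi(j\Delta)\le\theta/4$, and a point $v_0\in(\alpha,\beta)$ with $\phi(0)\mu([v_0,\beta])<\theta/4$. Neither choice depends on $g$.

If $g(v_0)>s+j\Delta$, then $D(s)\le\phi(j\Delta)+\phi(0)\mu([v_0,\beta])<\theta/2$, a contradiction. Hence $g(v_0)\le s+j\Delta$. By (8) and (10),
$$0<w([v_0,\beta])\le N(s+j\Delta)\le2C_2^{\,j}C_1N(0).\qquad∎$$

*Proof of Theorem 1.* For any loss, (2) gives
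$$S_\phi(f)\ge\phi(0)\int P\big(f\le q_f(u)\big)\,dw(u)\ge\phi(0)R(f).\tag{11}$$
Suppose $\phi(0)=\sup\phi$, and let $g_n(u)=-nu$. Dominated convergence gives $J(g_n)\to\phi(0)R_*$. Thus $S_{\phi,*}=\phi(0)R_*$, and item 1 follows from (11).

For item 2, strict convexity implies $F(\beta)>0$. Take any non-increasing $g$ and replace it by $(g-g(\beta))_+$. This does not increase $J$: up to a common shift, it raises positives and leaves the negatives in the window fixed. Next, replace $g$ by $g_s$, where $s$ minimizes $J(g_s)$ over $s\geq 0$. A minimizer exists because $J(g_s)$ is continuous in $s$ and eventually constant.

The resulting function satisfies the hypotheses of Lemma 2. It is therefore constant on $I=(\beta-\delta(\beta-\alpha),\beta)$. By Lemma 1, there is a minimizing sequence for which each $q_{f_n}$ is constant on $I$. If $f$ is an exact minimizer, then $(q_f-q_f(\beta))_+$ minimizes $J$, so Lemma 2 shows that $q_f$ is constant on $I$ too.

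Whenever $q_f$ is constant on $I$, the ranks in $I$ belong to a single tie, and $F_f$ is affine on $I$. Since $F_f\ge F$, the excess risk is then at least the $L^1(I,w)$ distance from $F$ to the affine functions. This distance $r$ is positive because $F$ is strictly convex.

Finally, $F$ is strictly convex in Example 2, so the two items imply the characterization. ∎

## 5 Proof of the Multiplicative Bounds

### 5.1 An Approximate Dual Maximizer

Let $\phi$ be as in Theorem 2, and put $d_0=|\phi'(0)|>0$. Replacing $\phi(t)$ by $(K/d_0^2)\phi(d_0t/K)$ and $f$ by $Kf/d_0$ multiplies the surrogate by $K/d_0^2$. We may thus assume that $\phi'(0)=-1$ and $K=1$.

Fix a score $f$, let $t_0=q_f(\gamma)$, and take any $\eta>0$ with
$$S^\gamma_\phi(f)-S^\gamma_{\phi,*}\le\eta^2/2.$$
Given $\nu\in\mathcal N$, define
$$A(t)=\frac1\gamma\int|\phi'(t-f)|\,d\nu,\qquad B(t)=\int|\phi'(f-t)|\,dP.$$
Both functions are 1-Lipschitz. The function $A$ is non-increasing and $B$ is non-decreasing.

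The next lemma finds a nearly worst-case reweighting under which $f$ is nearly stationary.

**Lemma 3.** There is $\nu\in\mathcal N$ with the following properties.

1. It equals $Q$ on $\{f>t_0+\eta\}$ and vanishes on $\{f<t_0-\eta\}$.
2. The positive and negative parts of the signed measure $\sigma=A(f)P-B(f)\nu/\gamma$ each have mass at most $\eta$.

*Proof.* Let $\mathcal N_\eta$ be the set of $\nu\in\mathcal N$ satisfying item 1. Their densities form a convex, weak\* compact subset of $L^\infty(Q)$. For Borel $h$ with values in $[0,1]$, put
$$\Lambda(h,\nu)=\frac1\gamma\iint\phi'\big(f(x)-f(x')\big)\big(h(x)-h(x')\big)\,dP(x)\,d\nu(x')=-\int h\,d\sigma.$$
Since $q_{f+\eta h}(\gamma)\in[t_0,t_0+\eta]$, the maximum in (4) for the score $f+\eta h$ is attained at some $\nu_h\in\mathcal N_\eta$. The smoothness of $\phi$ gives
$$S^\gamma_\phi(f)-\frac{\eta^2}2\le H(f+\eta h,\nu_h)\le S^\gamma_\phi(f)+\eta\Lambda(h,\nu_h)+\frac{\eta^2}2.$$
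Thus $\inf_h\max_{\nu\in\mathcal N_\eta}\Lambda(h,\nu)\ge-\eta$.

The function $\Lambda$ is affine and continuous in each argument, and $\mathcal N_\eta$ is compact. By the minimax theorem (Sion, 1958), a single $\nu\in\mathcal N_\eta$ satisfies $\int h\,d\sigma\le\eta$ for all $h$. This bounds the positive part of $\sigma$. The negative part has the same mass, because $\Lambda(1,\nu)=0$. ∎

### 5.2 Proof of Theorem 2

We will prove that
$$R(f)\le(1+\kappa)R_*+\Big(10\kappa+\frac{7\gamma}{\beta-\alpha}\Big)\eta.\tag{12}$$
This implies the theorem, because $\kappa\le2\gamma/(\beta-\alpha)$ and $27\sqrt2<39$. The inequality is trivial when $\eta>1/4$, so assume $\eta\le1/4$.

The plan is to delete a little mass from both classes so that stationarity becomes exact. We bound the risk for the trimmed measures, and then account for the deleted mass.

**Trimming the measures.** Take $\nu$ from Lemma 3. Put $\tau=t_0+\eta$, $\bar f=\max(f,\tau)$ and $U=U_f$.

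Since $\tau-f\le2\eta$ holds $\nu$-a.e., we have $A(\tau)\ge|\phi'(2\eta)|\ge1/2$. Also $|\phi'|\ge1$ on $(-\infty,0]$. Hence $\gamma A(t)\ge\nu(f\ge t)=Q(f\ge t)$ for $t>\tau$, and $B(t)\ge P(f\le t)$ for all $t$. Therefore
$$\min(U,\gamma)\le2\gamma A(\bar f),\qquad P\big(f\le f(x)\big)\le B\big(\bar f(x)\big).\tag{13}$$

Let $\bar\sigma=A(\bar f)P-B(\bar f)\nu/\gamma$. Since $\bar\sigma\le\sigma$, its positive part has mass at most $\eta$. Its negative part is carried by $\{f\ge t_0-\eta\}$, where $\sigma-\bar\sigma\le2\eta(P+\nu/\gamma)$. That part thus has mass at most $5\eta$.

With the convention $0/0=0$, define the non-negative measures
$$\tilde P=P-\bar\sigma_+/A(\bar f),\qquad\tilde\nu=\nu-\gamma\bar\sigma_-/B(\bar f).$$
They satisfy
$$\gamma A(\bar f)\tilde P=B(\bar f)\tilde\nu,\qquad\int A(\bar f)\,d(P-\tilde P)\le\eta,\qquad\int B(\bar f)\,d(\nu-\tilde\nu)\le5\gamma\eta.\tag{14}$$

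Put $\tilde\ell=B(\bar f)/(\gamma A(\bar f))$, with $\tilde\ell=\infty$ where $A(\bar f)=0$. By (13), the latter set is $Q$-null. Outside it, $\tilde P=\tilde\ell\,\tilde\nu$. The function $\tilde\ell$ is non-decreasing in $f$. It is everywhere at least $\tilde c:=B(\tau)/(\gamma A(\tau))$, with equality on $\{f\le\tau\}$.

**The risk after trimming.** Let $\tilde Q=\tilde\nu+(Q-\nu)\le Q$. Define the continuous function $\psi(u)=\tilde Q(U\le u)$ and the trimmed rank $\tilde U=\psi(U)$. We claim that for $v\in(0,\beta]$,
$$\tilde P(\tilde U>v)\le F(v)+\tilde c\min(v,1-\gamma).\tag{15}$$

If $v\ge\psi(1)$, the left side is zero. Otherwise, $T=\{\tilde U\le v\}$ equals $\{U\le u\}$ for some $u\in(0,1)$, and $\tilde Q(T)=v$. Put $z=(Q-\nu)(T)$. Then $z\le\min(v,1-\gamma)$ and $\tilde\nu(T)=v-z$.

Let $c_T=\sup_{T^c}\tilde\ell$, which is finite by (13). We have $\tilde P\ge c_T\tilde\nu$ on $T$ and $\tilde P\le c_T\tilde\nu$ on $T^c$. Comparing $T$ with $T'=\{V\le v\}$ gives
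$$\tilde P(T')-\tilde P(T)\le c_T\big(\tilde\nu(T')-\tilde\nu(T)\big)\le c_Tz.$$
If $z>0$, then $T$ meets the set $\{f\le\tau\}$, which carries $Q-\nu$, and so $c_T=\tilde c$. Since $\tilde P(V>v)\le F(v)$, this proves (15).

The constant $\tilde c$ also bounds the optimal risk from below. Using $\tilde c\le2B(\bar f)/\gamma$ and (14),
$$F(v)\ge\tilde c\,\tilde\nu(V>v)\ge\tilde c(\gamma-v)-\tilde c\,(\nu-\tilde\nu)(\mathbb R^d)\ge\tilde c(\gamma-v)-10\eta.$$
Integrating this inequality and (15) against $w$ yields
$$\int W(\tilde U)\,d\tilde P\le R_*+\kappa\,\tilde c\int(\gamma-v)\,dw(v)\le(1+\kappa)R_*+10\kappa\eta.\tag{16}$$

**Restoring the deleted mass.** The function $W$ is Lipschitz with constant $1/(\beta-\alpha)$, and $W(u)\le\min(u,\gamma)/(\beta-\alpha)$. Hence
$$R(f)\le\int W(\tilde U)\,d\tilde P+\frac1{\beta-\alpha}\left[\int(U-\tilde U)\,dP+\int\min(U,\gamma)\,d(P-\tilde P)\right].$$
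By (13) and (14), the last integral is at most $2\gamma\eta$.

At any point, $U-\tilde U$ is the $(\nu-\tilde\nu)$-mass of the points with strictly smaller rank. Fubini's theorem, (13) and (14) give
$$\int(U-\tilde U)\,dP\le\int P\big(f\le f(x')\big)\,d(\nu-\tilde\nu)(x')\le5\gamma\eta.$$
Together with (16), these estimates prove (12). ∎

### 5.3 Lower Bounds

*Proof of Theorem 3.* Here $F(u)=(1-u/\gamma)_+$, so $R_*=\gamma^{-1}\int(\gamma-u)\,dw(u)>0$. Let $S$ be a convex top-$\gamma$ surrogate and $f$ a score. Values outside $[0,1)$ play no role. Denote by $f_{a,a'}$ the score equal to $a$ on $[0,\gamma)$ and to $a'$ on $[\gamma,1)$.

Rearranging $f$ within each of these two intervals preserves its laws under $P$ and $Q$, and hence preserves $S(f)$. We may therefore assume that $f$ is monotone on each interval.

For $k=0,\dots,n-1$, rotate each interval cyclically by a fraction $k/n$ of its length. The $n$ resulting scores all have surrogate risk $S(f)$. Their average is a Riemann sum of a monotone function. It is thus within $2\|f\|_\infty/n$ of $f_{a,a'}$ everywhere, where $a$ and $a'$ are the means of $f$ on the two intervals. Convexity and continuity give $S(f_{a,a'})\le S(f)$.

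If $a'<a$, then $f_{a,a'}$ and $f_{a,a}$ have the same law under $P$ and the same quantiles on $(0,\gamma)$. They therefore have the same surrogate risk. By continuity, $S$ has a minimizing sequence consisting of scores $f_{a,a'}$ with $a'>a$.

Each such score has $F_f(u)=\min(1,(1-u)/\gamma)$. For $u\le\gamma$, this gives $F_f(u)-F(u)=\min(u,1-\gamma)/\gamma$. Integrating against $w$ yields $R(f)-R_*=\kappa R_*$. ∎

### 5.4 The Hinge Loss

*Proof of Proposition 1.* By (11), it suffices to show that $S_{\phi,*}\le eR_*$. For $\theta\in[0,1]$, let $u_k=\beta e^{-k-\theta}$, and put
$$g(u)=\#\{0\le k<n:u\le u_k\}.$$
For integers $i,j$ we have $\phi(i-j)=\#\{k:i\le k\le j\}$. Moreover $w(g\geq k)\le eu_k/\beta$ for $0\le k\le n$, and $\mu(g\le k)=F(u_k)$ for $0\le k<n$. Thus
$$J(g)=\sum_{k=0}^n\mu(g\le k)\,w(g\ge k)\le\frac e\beta\sum_{k\ge0}u_kF(u_k)+e^{1-n}.$$
The average of $\sum_k u_kF(u_k)$ over $\theta\in[0,1]$ is $\int_0^\beta F(u)\,du=\beta R_*$. Letting $n\to\infty$ completes the proof. ∎

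## 6 Proof of Theorem 4

We identify an exact maximizer of the dual of (4). Put $\nu^*=\min(1,\ell/c)\,Q\in\mathcal N$ and $Q^*=\nu^*/\gamma$. The likelihood ratio
$$\ell^*=dP/dQ^*=\gamma\max(\ell,c)$$
is clipped, as in the least favorable pairs of Huber (1965). Let $Z=\{V>b\}$, which equals $\{\ell\le c\}$ up to a null set.

**Lemma 4.** For every score $f$ there is a score $\hat f$, non-increasing in $V$ and constant on $Z$, such that $S^\gamma_\phi(\hat f)\le H(f,\nu^*)$. Consequently $S^\gamma_{\phi,*}=\inf_fH(f,\nu^*)$.

*Proof.* The functional $H(\cdot,\nu^*)$ is the full AUC surrogate for the pair $(P,Q^*)$. The function $\ell^*$ is non-increasing in $V$. Lemma 1, applied to this pair, therefore gives a non-increasing $g$ with $H(g\circ V,\nu^*)\le H(f,\nu^*)$.

Obtain $\hat f$ by replacing $g\circ V$ on $Z$ with its conditional mean $t$ on that set. This mean is the same under $P$ and $Q^*$, because the two measures are proportional on $Z$. Jensen's inequality gives $H(\hat f,\nu^*)\le H(g\circ V,\nu^*)$.

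Finally, $\nu^*=Q$ on $\{\hat f>t\}$, and $\{\hat f<t\}$ is empty. Thus $\nu^*$ attains the maximum in (4) for $\hat f$. The last assertion follows because $H(\cdot,\nu^*)\le S_\phi^\gamma$. ∎

*Proof of Theorem 4.* **Item 1.** By Lemma 4, there is a minimizing sequence $\hat f_n$ whose members are non-increasing in $V$ and constant on $Z$. Let $h=2-V$ on $Z^c$ and $h=V$ on $Z$. If $\delta_n>0$ decreases quickly enough, then $f_n=\hat f_n+\delta_nh$ is also a minimizing sequence.

Its rank is $V$ on $Z^c$ and $1+b-V$ on $Z$. Therefore $F_{f_n}(u)=F(u)$ for $u\le b$, and $F_{f_n}(u)=F(b)-F(1+b-u)$ for $u>b$. This gives $R(f_n)=R_*+E$.

**Item 2.** We split the excess surrogate risk at the dual maximizer, a technique used by Frank (2025) for adversarial risks. By Lemma 4,
$$S^\gamma_\phi(f)-S^\gamma_{\phi,*}=\big[S^\gamma_\phi(f)-H(f,\nu^*)\big]+\big[H(f,\nu^*)-\inf H(\cdot,\nu^*)\big].$$
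Both terms are non-negative. Any minimizing sequence $f_n$ thus minimizes the full AUC surrogate for $(P,Q^*)$, and by hypothesis its excess AUC risk for that pair tends to zero.

Symmetrizing in $(x,x')$ shows that this excess risk equals
$$\iint\big(\ell^*(x)-\ell^*(x')\big)_+\Big(\mathbf 1_{f_n(x)<f_n(x')}+\tfrac12\mathbf 1_{f_n(x)=f_n(x')}\Big)\,dQ^*(x)\,dQ^*(x').$$
The measures $P$, $Q$ and $Q^*$ are mutually absolutely continuous. Hence $(P\times Q)(M_n)\to0$, where
$$M_n=\{(x,x'):\ell^*(x)>\ell^*(x'),\ f_n(x)\le f_n(x')\}.$$

Order the points by decreasing $\ell^*$, breaking ties by increasing $U_{f_n}$. Let $U_n'$ be the $Q$-mass preceding a point in this order. Then $U_n'$ is uniform under $Q$, and
$$U_{f_n}\le U_n'+Q\big(\{x':(x,x')\in M_n\}\big).$$

For $u\le b$, the set $\{U'_n\le u\}$ is a likelihood ratio test, so $P(U'_n>u)=F(u)$. For $u>b$, it consists of $Z^c$ and a subset of $Z$ of $Q$-mass $u-b$. By (1), that subset has $P$-mass at least $F(1+b-u)$. Thus $P(U_n'>u)\le F(b)-F(1+b-u)$. It follows that
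$$R(f_n)\le R_*+E+\frac{(P\times Q)(M_n)}{\beta-\alpha}.\qquad∎$$

## 7 Proof of Theorem 5

Let $\epsilon$ be the excess surrogate risk of $f$, and put $K_\lambda=K+G^2/\lambda$. Define
$$Y(t)=\int e^{\phi(t-f)/\lambda}dQ,\qquad A(t)=-\lambda\frac{Y'(t)}{Y(t)},\qquad B(t)=\int\frac{|\phi'(f-t)|\,e^{\phi(f-t)/\lambda}}{Y(f)}\,dP.$$
The function $B$ is non-decreasing. The function $A$ is non-increasing because $\log Y$ is convex. Both $|\phi'(t-f)|$ and $e^{\phi(t-f)/\lambda}$ are non-decreasing in $f$, so Chebyshev's association inequality gives
$$A(t)\ge\int|\phi'(t-f)|\,dQ\ge|\phi'(0)|\,Q(f\ge t).\tag{17}$$

Let $\sigma=A(f)P-B(f)Q$, and let $h$ take values in $[0,1]$. The function $s\mapsto S^{\rm KL}_\lambda(f+sh)$ has derivative $-\int h\,d\sigma$ at zero. Its derivative is $K_\lambda$-Lipschitz: differentiating twice gives a weighted mean of terms bounded by $K$, plus $1/\lambda$ times a variance bounded by $G^2$. The function cannot fall more than $\epsilon$ below its value at zero, so $|\int h\,d\sigma|\le\sqrt{2K_\lambda\epsilon}$.

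Fix $u\in(0,1)$, and put $t=q_f(u)$, $T=\{U_f\le u\}$ and $T'=\{V\le u\}$. By (2), we have $\sigma\le A(t)P-B(t)Q$ on $T$, and the reverse inequality on $T^c$. Since $Q(T)=Q(T')$,
$$A(t)\big(P(T')-P(T)\big)\le\sigma(T'\setminus T)-\sigma(T\setminus T')\le2\sqrt{2K_\lambda\epsilon}.$$
Now $P(T')-P(T)=F_f(u)-F(u)$, and (17) gives $A(t)\ge|\phi'(0)|u$. This proves the pointwise bound. Integrating $\min(1,\zeta/u)$ over $[0,\beta]$ proves the bound on the risk. ∎

## 8 Related Works

**Partial AUC Optimization:** Narasimhan & Agarwal (2017) study (3) with the hinge loss together with the structural surrogate (5), and prove a generalization bound. Zhu et al. (2022) use distributionally robust formulations such as (4) and its KL variant, and Yao et al. (2022) treat general windows. Their convergence guarantees concern the surrogate objective, whereas our results relate that objective to the optimal partial AUC. Komori & Eguchi (2010) connect a different, non-convex smoothing of the partial AUC to the likelihood ratio. Adam et al. (2022) observe that the zero vector can minimize several convex objectives for accuracy at the top in linear models. Example 1 is a population counterpart of their observation.

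**Surrogates for the Full AUC:** Clémençon et al. (2008) develop the pairwise theory of ranking, including the excess risk identity used in Section 6. Gao & Zhou (2015) give a sufficient condition for consistency. They prove risk bounds for the exponential and logistic losses, and for further losses in the realizable case. Theorem 2 with $\gamma=1$ gives such a bound for every smooth convex loss without realizability. The hinge loss already fails for the full AUC because it creates ties (Gao & Zhou, 2015; Uematsu & Lee, 2017). The ties in Theorem 1 come from the window and persist for smooth losses. Agarwal (2014) bounds the excess AUC risk through proper losses, and Menon & Williamson (2016) identify optimal scores for pairwise and $p$-norm push risks.

**Supremum-Based Risks:** Clipped likelihood ratios and least favorable pairs are due to Huber (1965) and Huber & Strassen (1973). In adversarial classification, Frank & Niles-Weed (2023) characterize the consistent losses; there too the $\rho$-margin loss is consistent and no convex loss is. Frank (2025) derives adversarial surrogate risk bounds from dual maximizers. Convex losses fail in that setting only on atypical distributions, while for the partial AUC they fail whenever the optimal ROC curve is strictly concave.

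**Impossibility Results for Convex Surrogates:** Calauzènes et al. (2012) use convexity and symmetry to rule out calibrated surrogates for several listwise ranking metrics. The averaging step in Theorem 3 is an elementary case of the fact that conditioning does not increase a law-invariant convex risk measure (Föllmer & Schied, 2016).

## 9 Conclusion

Restricting a pairwise loss to a window of negatives preserves consistency only when the loss is constant on misranked pairs. Convex surrogates that see the top $\gamma$ fraction of negatives can guarantee exactly the factor $1+\kappa$, which is two in the usual setting. KL smoothing restores consistency.

These results compare against all measurable scores. Their analogues for restricted model classes remain open. So does the exact factor for the hinge loss, which we have placed between $2$ and $e$ for windows $[0,\beta]$ with $\beta\le1/2$.
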